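# MULTI-AFFINE PLUS QUADRATIC PROGRAMMING: BOUNDEDNESS, ATTAINMENT AND THE TWO MAXIMAL CLASSES OF MONOMIAL TYPES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper concerns the maximization of a polynomial whose variables fall into separately constrained blocks.

PROBLEM PP. Maximize a real polynomial

$$F(z)=F(z^{(1)},\dots,z^{(r)}) \tag{1.1}$$

subject to

$$z\in Z=X_1\times\dots\times X_r, \tag{1.2}$$

where the $X_i\subset R^{n_i}$ are nonempty, possibly unbounded, polyhedra.

A polynomial is *multi-affine* if it is affine in each block when the other blocks are fixed. We single out the following case, in which the degree can be arbitrarily large.

PROBLEM MQP. This is problem PP in which $F$ is the sum of a multi-affine polynomial and an arbitrary quadratic, and

$$X_i=\{x\in R^{n_i}\mid A_ix=c_i,\ x\ge 0\}. \tag{1.3}$$

Czochralska [5] treated bilinear programming, where $r=2$ and $F$ is multi-affine. Her Theorem 1 characterizes boundedness of $F$ by three sign conditions on recession directions, and her Corollary 1 deduces that a finite supremum is attained. Her argument rests on $F$ being affine in each block, which is no longer true in problem MQP.

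For quadratics on a polyhedron, attainment is due to Frank and Wolfe [9] and the boundedness criterion to Eaves [8]. Andronov, Belousov and Shironin [1] proved attainment for cubics (see Klatte [12]). Moreover, a cubic that is unbounded above on a polyhedron is unbounded above on one of its half-lines [4]. Both statements fail in degree four.

In higher degrees, existence is known under further hypotheses. These include concavity [2], convexity along edge directions [17], nondegeneracy or regularity at infinity [7], [11], and abstract asymptotic conditions [3], [15]. The recent papers [6] and [13] enlarge the class of feasible sets, by integer variables and by a convex polynomial constraint, respectively.

Example 1. Maximize

$$F(x)=a^{\mathrm T}x+\Big(\sum_{i=1}^4x_i\Big)^2-3\sum_{i=1}^4x_i^2-x_1x_2x_3x_4\quad\text{subject to } x\ge0 .$$

This is a problem MQP with four scalar blocks. The function is not concave, it is strictly concave along each edge, and its quadratic part is unbounded above. Theorem 2 below shows that an optimal solution exists exactly when every three of the four numbers $a_i$ have a nonpositive sum.

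In Section 2 we prove an existence theorem in arbitrary degree, under a one-sided bound on Laplacians along faces (Theorem 1). It has the following consequence. Suppose that the Hessian of $F$ with respect to a block is constant whenever that block occurs in a monomial of degree at least four. Then either $F$ attains its maximum on $Z$, or $F$ tends to $+\infty$ on a half-line in $Z$. This covers every problem MQP. It also contains the cubic theorem, which is used in the proof.

Section 3 gives three explicit conditions that are necessary and sufficient for problem MQP to have an optimal solution (Theorem 2). For bilinear $F$ they become those of [5].

Section 4 turns these conditions into a finite test. For rational data it yields certificates of unboundedness of polynomial size (Theorem 3).

The examples of Section 5 show where the theory ends. Among hereditary classes defined by the unordered block degrees of monomials, exactly two maximal ones guarantee attainment: the cubics, and the multi-affine polynomials plus quadratics (Theorem 4).

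**2. General properties of problem PP.** We use the following known result. Attainment of a finite supremum is proved in [1] and [12]. The passage from half-lines to the whole polyhedron is Theorem 5.2 in the arXiv version of [4].

THEOREM A. *If a polynomial of degree at most three is bounded above on every half-line in a nonempty polyhedron, then it attains its maximum on that polyhedron.*

The first proposition is a local estimate. Its proof combines two classical tools for subharmonic functions, a barrier and the mean value inequality (see [10]). We write $\Delta$ for the Laplacian and $B$ for the closed unit ball.

PROPOSITION 1. *Given integers $k,N\ge1$ and a number $\Lambda\ge1$, there is a constant $K$ with the following property. Let $P\subset R^k$ be a closed convex set containing $0$, and let $p$ be a polynomial of degree at most $N$ such that*

$$p(0)=1,\qquad p\le\Lambda\ \text{ and }\ \Delta p\ge-\Lambda\ \text{ on }P\cap B,\qquad p\le0\ \text{ on }\partial P\cap B .$$

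*Then $|\partial^\alpha p(0)|\le K$ for every multi-index $\alpha$.*

Proof. Since $p(0)>0$, the distance $\delta\le+\infty$ from $0$ to $\partial P$ is positive. We first show that

$$\delta\ge\delta_0:=\frac1{2(k+1)\Lambda}.$$

We may assume $\delta<1$. A hyperplane supporting $P$ at a boundary point nearest to $0$ is tangent to the ball $\delta B$. After a rotation, the function $s=y_1+\delta$ therefore satisfies $0\le s\le2$ on $P\cap B$. Put

$$w(y)=\Lambda|y|^2+(k+1)\Lambda\,s(2-s).$$

Then $\Delta w=-2\Lambda$, so $\Delta(p-w)>0$ on $P\cap B$. Hence $p-w$ takes its maximum over $P\cap B$ on the boundary of this set. On $\partial P\cap B$ we have $p\le0\le w$, and on $P\cap\partial B$ we have $p\le\Lambda\le w$. Thus $1=p(0)\le w(0)\le2(k+1)\Lambda\delta$, as claimed.

It follows that $\delta_0B\subset P\cap B$. The function $p+\Lambda|y|^2$ is subharmonic on this ball, so the mean of $p$ over the ball is at least $1-\Lambda$. The nonnegative function $\Lambda-p$ then has mean at most $2\Lambda$, and $|p|$ has mean at most $3\Lambda$.

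The mean of $|p|$ over $\delta_0B$ is a norm on the finite-dimensional space of polynomials of degree at most $N$. Hence all coefficients of $p$ are bounded in terms of $k,N,\Lambda$. ∎

The next proposition reduces the existence question to Theorem A.

PROPOSITION 2. *Let a polynomial $F$ on $R^k$ be bounded above on every half-line in a polyhedron $P$. Suppose that $z^j\in P$, that $F(z^j)\to\sup_PF\le+\infty$, and that all partial derivatives of $F$ of order at least three are bounded on the sequence $(z^j)$. Then $F$ attains its maximum on $P$.*

Proof. The linear forms that are bounded on $(z^j)$ form a vector space $W$. Choose linear coordinates $z=(y,w)$ such that the components of $y$ are a basis of $W$. This change preserves the hypothesis on derivatives. We claim that

$$F(y,w)=g(y)+C(y,w),\qquad \deg C\le3, \tag{2.1}$$

for some polynomials $g$ and $C$.

Otherwise, let $s\ge4$ be the largest degree of a monomial of $F$ containing a component of $w$. Write one such monomial as $w_lz^\beta$, where $|\beta|=s-1\ge3$. Monomials of degree greater than $s$ depend only on $y$, and $\partial^\beta$ maps the other monomials to affine functions. Therefore

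$$\partial^\beta F=h(y)+\ell(w),$$

where $h$ is a polynomial and $\ell$ is a linear form with a nonzero coefficient of $w_l$. Both $\partial^\beta F$ and $h$ are bounded on the sequence, so $\ell\in W$. This contradicts the choice of coordinates and proves (2.1).

Passing to a subsequence, let $y^j\to y^*$. Take a compact cube $Y$ containing all $y^j$, and put $P'=\{(y,w)\in P\mid y\in Y\}$. By Taylor's formula there is a quadratic $q$ with $q\le g$ on $Y$ and $q(y^*)=g(y^*)$.

The polynomial $F'=q+C$ has degree at most three and satisfies $F'\le F$ on $P'$. By Theorem A it has a maximizer $z^*$ on $P'$. Since $F(z^j)-F'(z^j)\to0$, we obtain

$$F(z^*)\ge F'(z^*)\ge\lim_jF'(z^j)=\sup_PF. \qquad ∎$$

Now let $X\subset R^n$ and $U\subset R^m$ be nonempty polyhedra, where $n=0$ or $m=0$ is allowed. We count $X$ among its own faces. For a polynomial $F(x,u)$ consider two conditions.

(C) Every monomial of $F$ of degree at least four depends only on $x$.

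(L) For every face $\Phi$ of $X$ of dimension $k\ge1$, the linear space parallel to $\Phi$ has a basis $b^1,\dots,b^k$ such that $\sum_{i=1}^k\partial_{b^i}^2F$ is bounded below on $\Phi\times U$.

Here $\partial_b$ is the derivative with respect to $x$ in the direction $b$. For $m=0$, condition (C) is no restriction.

When working on a face $\Phi$, we restrict $x$ to its affine hull and identify that hull with $R^k$ by means of the basis in (L). Then $\Phi$ has interior points, $\partial\Phi$ is the union of its proper faces, and

$$\Delta_xF\ge-c\quad\text{on }\Phi\times U \tag{2.2}$$

for some $c\ge0$.

PROPOSITION 3. *Let $F$ satisfy* (L) *and be bounded above on every half-line in $X\times U$. Then, for each $u\in U$, the function $f=F(\cdot,u)$ attains its maximum on every nonempty face $\Phi$ of $X$.*

Proof. We use induction on $k=\dim\Phi$. The assertion is clear if $f$ is constant on $\Phi$, and in particular if $k=0$. Otherwise, let $N\ge1$ be the degree of $f$ on the affine hull of $\Phi$.

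If $\partial\Phi\ne\emptyset$, then $f$ has a maximum on $\partial\Phi$ by induction, and we are done unless $f$ takes a larger value in $\Phi$. So, whether or not $\partial\Phi$ is empty, we may subtract a constant and move the origin to obtain

$$0\in\Phi,\qquad f(0)>0,\qquad f\le0\ \text{ on }\partial\Phi .$$

Put $M(R)=\max\{f(x)\mid x\in\Phi,\ |x|\le R\}$. Then $M(R)\ge f(0)>0$ and $M(R)=O(R^N)$ as $R\to\infty$. Hence there are $R_j\to\infty$ with

$$M(2R_j)\le2^{N+1}M(R_j),$$

since otherwise repeated doubling would give faster growth. Let $M_j=M(R_j)$ be attained at $x^j$, and note that $M_j\to\sup_\Phi f$. Define

$$\rho_j=\min\{R_j,\sqrt{M_j}\},\qquad p_j(y)=\frac{f(x^j+\rho_jy)}{M_j},\qquad P_j=\frac{\Phi-x^j}{\rho_j}.$$

On $P_j\cap B$ we have $p_j\le2^{N+1}$ because $\rho_j\le R_j$. We also have $\Delta p_j\ge-c$ there, by (2.2) and $\rho_j^2\le M_j$. Finally, $p_j(0)=1$ and $p_j\le 0$ on $\partial P_j$. Proposition 1 gives

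$$|\partial^\alpha f(x^j)|\le KM_j\rho_j^{-|\alpha|}, \tag{2.3}$$

with $K$ independent of $j$.

Suppose that $\rho_j=R_j$ for infinitely many $j$. Choose $\alpha$ with $|\alpha|=N$ such that $\partial^\alpha f$ is a nonzero constant. By (2.3), $M_j\ge\gamma R_j^N$ for these $j$ and some $\gamma>0$. Along a subsequence, $x^j/R_j$ converges to a vector $d$. The leading form $f_N$ of $f$ satisfies

$$f_N(d)=\lim f(x^j)/R_j^N\ge\gamma .$$

As $\Phi$ is closed, convex and contains $0$, it contains $td$ for all $t\ge0$. But $f(td)\to+\infty$, a contradiction.

Thus $\rho_j=\sqrt{M_j}$ for all large $j$. For $|\alpha|\ge3$, (2.3) now gives

$$|\partial^\alpha f(x^j)|\le KM_j^{1-|\alpha|/2}\le Kf(0)^{1-|\alpha|/2},$$

and Proposition 2 completes the proof. ∎

THEOREM 1. *Let a polynomial $F(x,u)$ of any degree satisfy* (C) *and* (L). *Then the following are equivalent:*

(a) *$F$ attains its maximum on $X\times U$;*

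(b) *$F$ is bounded above on $X\times U$;*

(c) *$F$ is bounded above on every half-line in $X\times U$.*

Proof. Only (c)⇒(a) needs proof. We show by induction on $\dim\Phi$ that $F$ attains its maximum on $\Phi\times U$ for every nonempty face $\Phi$ of $X$. If $\Phi$ is a point, this follows from (C) and Theorem A.

Let $\dim\Phi=k\ge1$. As in the preceding proof, the induction hypothesis lets us assume that

$$F\le0\ \text{ on }\partial\Phi\times U,\qquad 0<\sigma:=\sup_{\Phi\times U}F\le+\infty .$$

By Proposition 3 there are points $(x^j,u^j)\in\Phi\times U$ such that

$$M_j:=F(x^j,u^j)=\max_{x\in\Phi}F(x,u^j),\qquad M_j\ge M_1>0,\qquad M_j\to\sigma .$$

Apply Proposition 1, with $\Lambda=\max\{1,c\}$, to the polynomials $F(x^j+\sqrt{M_j}\,y,\,u^j)/M_j$ on the sets $(\Phi-x^j)/\sqrt{M_j}$. We obtain

$$|\partial_x^\alpha F(x^j,u^j)|\le KM_1^{1-|\alpha|/2}\qquad\text{for }|\alpha|\ge3 .$$

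By (C), every derivative of order at least three that involves a component of $u$ is constant. Hence Proposition 2 applies to the polyhedron $\Phi\times U\subset R^{k+m}$. ∎

COROLLARY 1. *In problem PP, suppose that the Hessian of $F$ with respect to $z^{(i)}$ is a constant matrix for every block $z^{(i)}$ that occurs in a monomial of degree at least four. If $F$ is bounded above on every half-line in $Z$, then an optimal solution exists. In particular, this holds for problem MQP.*

Proof. Collect those blocks in $x$ and the remaining blocks in $u$. Then (C) holds. A face of a product is a product of faces, so the basis in (L) can be chosen with each vector supported in one block. Every $\partial^2_{b^i}F$ is then constant, and (L) holds. ∎

Theorem 1 also applies when the constraints have no product structure.

COROLLARY 2. *Let $X$ be a polyhedron with a vertex. Let $F$ be a polynomial such that $\partial_b^2F$ is bounded below on $X$ for every edge direction $b$ of $X$. If $F$ is bounded above on every half-line in $X$, then it attains its maximum on $X$.*

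Proof. The directions of the bounded and unbounded edges of a face span the space parallel to that face. Hence (L) holds with $m=0$. ∎

Remark 1. If the lower bounds in Corollary 2 are zero, then $F$ is convex along edge directions, which is the setting of Tardella's vertex theorems [17]. With negative bounds, the maximum need not be attained at a vertex.

**3. Theoretical basis of the test for problem MQP.** Let $A$ be the block diagonal matrix with blocks $A_i$, and put $n=\sum n_i$. As in [5], write

$$Z=Z_{\mathrm p}+Z_{\mathrm c},\qquad Z_{\mathrm c}=\{d\in R^n\mid Ad=0,\ d\ge0\},$$

where $Z_{\mathrm p}$ is the convex hull of the vertices of $Z$. Both $Z_{\mathrm p}$ and $Z_{\mathrm c}$ are products over the blocks.

The Taylor expansion of $F$ at a point $p$ has the form

$$F(p+d)=F(p)+L_p(d)+Q_p(d)+H_p(d),\qquad H_p=\sum_{|I|\ge3}H_{p,I}. \tag{3.1}$$

Here $L_p$ is a linear form, $Q_p$ is a quadratic form, and $I$ runs over subsets of $\{1,\dots,r\}$. The form $H_{p,I}$ is linear in each block $d^{(i)}$ with $i\in I$ and does not depend on the other blocks.

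Call $p\in Z$ *safe* if $F$ is bounded above on every half-line in $Z$ starting at $p$.

PROPOSITION 4. *A point $p\in Z$ is safe if and only if the following hold for every $d\in Z_{\mathrm c}$:*

(i) *$H_{p,I}(d)\le0$ for every $I$ with $|I|\ge3$;*

(ii) *if $H_p(d)=0$, then $Q_p(d)\le0$;*

(iii) *if $H_p(d)=Q_p(d)=0$, then $L_p(d)\le0$.*

Proof. By (3.1),

$$F(p+td)-F(p)=tL_p(d)+t^2Q_p(d)+\sum_{|I|\ge3}t^{|I|}H_{p,I}(d). \tag{3.2}$$

Under (i)–(iii), this polynomial in $t$ is zero or has a negative leading coefficient. So $p$ is safe.

Conversely, let $p$ be safe. Suppose that $H_{p,I}(d)>0$. Replacing the blocks of $d$ outside $I$ by zero leaves $d$ in $Z_{\mathrm c}$ and makes $H_{p,I}(d)$ the leading coefficient of (3.2), which is impossible. This proves (i). By (i), $H_p(d)=0$ forces all $H_{p,I}(d)$ to vanish. Then (ii) and (iii) follow from (3.2). ∎

Remark 2. Suppose that (i) holds at $p$, and let $d,e\in Z_{\mathrm c}$. By multilinearity, each coefficient of the polynomial $(\tau,t)\mapsto H_p(\tau e+td)$ is a sum of values of the forms $H_{p,I}$ at points of $Z_{\mathrm c}$. All these coefficients are therefore nonpositive. In particular,

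$$H_p(d+e)\le H_p(d)\le0. \tag{3.3}$$

PROPOSITION 5. *If every vertex of $Z$ is safe, then every point of $Z$ is safe.*

Proof. First let $p\in Z_{\mathrm p}$. Write each block of $p$ as a convex combination of vertices of the corresponding $X_i$. For a vertex $v$ of $Z$, let $\theta_v\ge0$ be the product of the weights of its blocks. For fixed $t$ and $d$, the function $z\mapsto F(z+td)-F(z)$ is multi-affine, since the quadratic summand of $F$ contributes an affine function. Hence

$$F(p+td)-F(p)=\sum_v\theta_v\,[F(v+td)-F(v)],$$

and $p$ is safe.

It remains to show that $p+e$ is safe for $e\in Z_{\mathrm c}$. We drop the subscript $p$ and write $Q(\cdot,\cdot)$ for the symmetric bilinear form of $Q$. Suppose that $F(p+e+td)\to+\infty$ for some $d\in Z_{\mathrm c}$. We have

$$F(p+e+td)=\text{const}+t\,[L(d)+2Q(e,d)]+t^2Q(d)+h(t), \tag{3.4}$$

where $h(t)=H(e+td)$ has nonpositive coefficients. Therefore $\deg h\le2$.

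By (3.3) and (i), $h(t)\le H(td)\le t^3H(d)$ for $t\ge1$. Hence $H(d)=0$, and (ii) gives $Q(d)\le0$. Since (3.4) tends to $+\infty$, we must have $Q(d)=0$ and $\deg h\le1$. Now (iii) gives $L(d)\le0$, and (3.4) forces $Q(e,d)>0$.

By linearity, $Q(e',d)>0$ for some vector $e'$ obtained from $e$ by keeping one block and setting the others to zero. Both $e'$ and $e-e'$ lie in $Z_{\mathrm c}$.

Each term of $H(\tau e'+td)$ has a nonpositive coefficient, total degree at least three, and degree at most one in $\tau$. So each term has degree at least two in $t$. On the other hand, (3.3) gives $H(e'+td)\ge h(t)$ for $t\ge0$, and $\deg h\le1$. It follows that $H(\tau e'+td)$ vanishes identically. For small $\tau>0$ we thus have

$$H(d+\tau e')=0,\qquad Q(d+\tau e')=2\tau Q(e',d)+\tau^2Q(e')>0,$$

which contradicts (ii). ∎

THEOREM 2. *For problem MQP the following are equivalent:*

(a) *an optimal solution exists;*

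(b) *$F$ is bounded above on $Z$;*

(c) *$F$ is bounded above on every half-line in $Z$ that starts at a vertex;*

(d) *conditions* (i)–(iii) *hold at every vertex of $Z$, for all $d\in Z_{\mathrm c}$.*

Proof. The implications (a)⇒(b)⇒(c) are clear, and (c)⇔(d) is Proposition 4. Proposition 5 and Corollary 1 give (c)⇒(a). ∎

Remark 3. Let $F(x,y)=a^{\mathrm T}x+b^{\mathrm T}y+y^{\mathrm T}Qx$ and $d=(\xi,\eta)$. Then $H_v=0$ and $Q_v(d)=\eta^{\mathrm T}Q\xi$ at each vertex $v$, so (ii) is the first condition of [5, Theorem 1]. The form $Q_v$ vanishes at $(\xi,0)$ and $(0,\eta)$. Hence (iii) amounts to $L_v(\xi,0)\le0$ and $L_v(0,\eta)\le0$, which are the other two conditions, written at the vertices. Thus Theorem 2 contains Theorem 1 and Corollary 1 of [5]. For $r=1$ it is a form of Eaves' criterion [8].

Remark 4. In Example 1 the only vertex is $0$, and (i) holds there. We have $H_0(d)=0$ exactly when a coordinate of $d$ vanishes. In that case $Q_0(d)\le0$ by the Cauchy–Schwarz inequality, with equality exactly when the other three coordinates are equal. So (ii) holds, and (iii) is the condition on $a$ stated in the introduction.

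**4. An algorithm for deciding solvability of problem MQP.** Call a pair $(v,d)$ a *certificate* if $v$ is a vertex of $Z$, $d\in Z_{\mathrm c}$, and the polynomial $t\mapsto F(v+td)-F(v)$ has a positive leading coefficient.

The algorithm below searches for a certificate using vertex enumeration and linear programming. It decides whether an optimal solution exists, but does not compute one. The enumeration of stationarity systems in Step 3 is a standard device of quadratic programming (compare [18]).

Perform Steps 1–3 for each vertex $v$ of $Z$.

Step 1. Compute $L_v$ and $Q_v$.

Step 2. List every $d$ in which each block $d^{(i)}$ is either zero or a vertex of $\{x\mid A_ix=0,\ x\ge0,\ \sum_lx_l=1\}$.

Step 3. For each nonempty $J\subset\{1,\dots,n\}$, form the following linear system in $(d,\mu,\lambda)$:

$$Ad=0,\quad d\ge0,\quad\sum_ld_l=1,\quad d_l=0\ \ (l\notin J),\quad(\nabla Q_v(d)-A^{\mathrm T}\mu)_l=\lambda\ \ (l\in J). \tag{4.1}$$

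(a) If it has a solution with $\lambda>0$, add the vector $d$ of one such solution to the list.

(b) If it has a solution with $\lambda=0$ and $L_v(d)>0$, add the vector $d$ of one such solution to the list.

Step 4. Check whether $(v,d)$ is a certificate for some vertex $v$ and some $d$ on its list.

(a) If so, report that $F$ is unbounded above.

(b) If not, report that an optimal solution exists.

THEOREM 3. *The algorithm is finite and correct. Suppose moreover that the data are rational and $F$ is given by its list of monomials. Then every unbounded problem MQP has a rational certificate of size polynomial in the input size, and deciding whether problem MQP has an optimal solution is coNP-complete.*

Proof. Finiteness is clear, and a certificate proves unboundedness. Suppose that there is no optimal solution. By Theorem 2, one of (i)–(iii) fails at a vertex $v$. We show that the list of $v$ yields a certificate.

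If (i) fails for a set $I$, then by multilinearity $H_{v,I}(d)>0$ for some $d$ from Step 2 whose blocks outside $I$ are zero. By (3.2), $(v,d)$ is a certificate.

Suppose that (i) holds and that $d^0$ violates (ii) or (iii). Then $d^0\neq0$, and we may assume $\sum_ld^0_l=1$. Consider the polytope

$$S=\Big\{d\in Z_{\mathrm c}\ \Big|\ \sum_ld_l=1,\ \ d_l=0\text{ whenever }d^0_l=0\Big\}.$$

For $d\in S$ and small $\varepsilon>0$ we have $d^0-\varepsilon d\in Z_{\mathrm c}$. By (3.3), $0=H_v(d^0)\le H_v(\varepsilon d)\le0$. Hence all $H_{v,I}(d)$ vanish, and

$$F(v+td)-F(v)=tL_v(d)+t^2Q_v(d)\qquad\text{for }d\in S. \tag{4.2}$$

If $\max_SQ_v>0$, let $d^*$ be a maximizer of $Q_v$ on $S$. Otherwise $d^0$ violates (iii), so $Q_v(d^0)=0=\max_SQ_v$ and $L_v(d^0)>0$. In this case put $d^*=d^0$.

Let $J$ be the support of $d^*$. Then $d^*$ is a local maximizer of $Q_v$ on the affine space given by $Ad=0$, $\sum_l d_l=1$ and $d_l=0$ for $l\notin J$. It therefore satisfies (4.1) with suitable multipliers.

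Every solution of (4.1) for this $J$ has $d\in S$ and

$$2Q_v(d)=d^{\mathrm T}\nabla Q_v(d)=\mu^{\mathrm T}Ad+\lambda=\lambda .$$

Thus one of the two searches in Step 3 succeeds. By (4.2), whichever solution it returns gives a certificate.

For rational data, vertices have polynomial size. So do the coefficients of $L_v$ and $Q_v$, because $\deg F\le\max\{r,2\}$. A solvable rational system of linear equations and weak or strict inequalities has a solution of polynomial size [16, Chapter 10]. Finally, $F(v+td)$ can be expanded in $t$ in polynomial time. Hence unboundedness is in NP. It is NP-hard already for quadratic forms on the nonnegative orthant [14]. By Theorem 2, solvability is the complementary property. ∎

**5. Examples and the two maximal classes.** The *type* of a monomial is the list of its nonzero degrees in the blocks, in nonincreasing order. For instance, if $x,y,t$ lie in different blocks, then $xy^2t$ has type $(2,1,1)$. Constants have the empty type.

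A set $T$ of types is *hereditary* if it is closed under lowering an entry by one, followed by deleting zeros and reordering. This ensures that the corresponding class of polynomials is invariant under translations. A *$T$-problem* is a problem PP, with any number of blocks of any dimensions, in which all monomials of $F$ have types in $T$. Put

$$T_{\mathrm{cub}}=\{\text{types with sum at most }3\},\qquad T_{\mathrm{mq}}=\{(2)\}\cup\{\text{types with all entries equal to }1\}.$$

Each example below gives two polynomials on a product of polyhedra, with these properties:

- $f_1$ is positive and has infimum $0$;
- $f_2$ is bounded below on every half-line, but not on the whole feasible set.

The corresponding objectives are $F=-f_1$ and $F=-f_2$. The polynomial $f_1$ in Example 2 is the classical quartic example of non-attainment. Quartics with the second property appear in [4]. The task here is to obtain both properties with prescribed types.

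Example 2. For $x,y,t\ge0$ let

$$f_1=(xy-1)^2+x^2,\qquad f_2=(t-xy)^2+(x-y)^2-x .$$

Clearly $f_1>0$, and $f_1\to0$ when $x=1/y$ and $y\to\infty$. Also $f_2=-x$ when $y=x$ and $t=x^2$.

On a half-line where $x$ is constant, $f_2$ is bounded below. If $x-y$ is not constant, its square dominates $x$. In the remaining case $x$ and $y$ have the same positive slope, and $(t-xy)^2$ dominates $x$.

Example 3. Let $x\in R^4$, $x\ge0$, $t\ge0$ and $0\le w\le1$. Put

$$s=\tfrac14\sum_ix_i,\qquad D=D(x)=\sum_{i<j}(x_i-x_j)^2,\qquad\gamma=\sqrt{x_1x_2x_3x_4}.$$

The numbers $a=\sqrt{x_1x_2}$ and $b=\sqrt{x_3x_4}$ lie between $\min x_i$ and $\max x_i$, so $(a-b)^2\le D$. From $a^2=\frac14(x_1+x_2)^2-\frac14(x_1-x_2)^2$ and the analogous formula for $b^2$, we get $\frac12(a^2+b^2)\ge s^2-\frac18D$. Therefore

$$\gamma=\tfrac12(a^2+b^2)-\tfrac12(a-b)^2\ge s^2-D. \tag{5.1}$$

Define the polynomials

$$V=x_1x_2x_3x_4+t^2-2ts^2+2tD+D,$$

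$$f_1=V+tw^2-2sw+1+w,\qquad f_2=V-s .$$

By (5.1),

$$V=(t-\gamma)^2+2t(\gamma-s^2+D)+D\ge(t-\gamma)^2+D. \tag{5.2}$$

Again by (5.1), $tw^2\ge(t-\gamma)w^2+s^2w^2-D$. Hence

$$f_1\ge(t-\gamma)^2+(t-\gamma)w^2+(sw-1)^2+w\ge(sw-1)^2+w-\tfrac14w^4>0 .$$

On the curve

$$x_1=x_2=x_3=x_4=s,\qquad t=s^2,\qquad w=1/s\qquad(s\ge1) \tag{5.3}$$

we have $V=0$, $f_1=1/s$ and $f_2=-s$.

It remains to bound $f_2$ on a half-line, along which $s$ and $t$ grow at most linearly. If $x$ is constant, (5.2) suffices. If $D$ is not constant, it grows quadratically. Otherwise all $x_i$ have the same positive slope, and $(t-\gamma)^2$ grows like a fourth power. In each case (5.2) shows that $f_2$ is bounded below.

Example 4. We modify Example 3 so that the type $(2,1)$ does not occur. Take four blocks $(x_i,t_i,w_i)$ with $x_i,t_i\ge0$ and $0\le w_i\le1$. Let $t$ and $w$ now be the means of the $t_i$ and of the $w_i$, and put $\boldsymbol t=(t_1,\dots,t_4)$.

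For $a\in R^4$ with $a\ge0$ and mean $\bar a$, let

$$P(a)=\tfrac14\sum_ia_i^3,\qquad E(a)=\tfrac14\sum_{i<j<k}a_ia_ja_k .$$

The inequalities of Maclaurin and Jensen give

$$E(a)\le\bar a^3\le P(a), \tag{5.4}$$

with equality when all $a_i$ are equal. Next, sum the identity

$$a_i^3+a_j^3+a_k^3-3a_ia_ja_k=\tfrac12(a_i+a_j+a_k)\big[(a_i-a_j)^2+(a_i-a_k)^2+(a_j-a_k)^2\big]$$

over the four triples. This gives $12(P-E)(a)\ge2\bar aD(a)$. Since $D(x)\le2D(x+\boldsymbol t)+2D(\boldsymbol t)$, it follows that

$$tD(x)\le12(P-E)(x+\boldsymbol t)+12(P-E)(\boldsymbol t). \tag{5.5}$$

Both sides vanish when the four blocks are equal.

In $f_1$ and $f_2$ of Example 3, replace $tD$ by the right side of (5.5). Rewrite the other cubic terms, $ts^2$ and $tw^2$, using

$$6ts^2=(t+2s)^3-2(t+s)^3+t^3-6s^3$$

and the same identity with $w$ in place of $s$. Each resulting cube is of the form $\bar a^3$, where $a_i$ is a linear form in the $i$-th block that is nonnegative on the feasible set. Replace the cube by $P(a)$ if its coefficient is positive, and by $E(a)$ if its coefficient is negative.

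The new polynomials $\tilde f_1,\tilde f_2$ contain only monomials of types $(1,1,1,1)$, $(3)$, $(1,1,1)$ and monomials of degree at most two. By (5.4) and (5.5), $\tilde f_\nu\ge f_\nu(x,t,w)$ for $\nu=1,2$, with equality when the four blocks are equal.

Averaging the $t_i$ and the $w_i$ maps a feasible half-line to a feasible half-line or point of Example 3. Hence $\tilde f_1>0$, and $\tilde f_2$ is bounded below on half-lines. Taking equal blocks along (5.3) gives $\inf\tilde f_1=0$ and $\inf\tilde f_2=-\infty$.

THEOREM 4. *For a hereditary set $T$ of types the following are equivalent:*

(a) *every $T$-problem whose objective is bounded above has an optimal solution;*

(b) *in every $T$-problem, an objective that is bounded above on all half-lines in $Z$ is bounded above on $Z$;*

(c) *$T\subset T_{\mathrm{cub}}$ or $T\subset T_{\mathrm{mq}}$.*

Proof. By Corollary 1, (c) implies both (a) and (b).

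Suppose that (c) fails. Since $T\not\subset T_{\mathrm{cub}}$, heredity gives a type in $T$ with sum exactly four. Since $T\not\subset T_{\mathrm{mq}}$, some type in $T$ has sum at least three and an entry at least two, so $T$ contains $(3)$ or $(2,1)$. Thus at least one row of the following table applies.

| $T$ contains | Example | Blocks |
|---|---|---|
| $(2,2)$ | 2 | $(x,t)$; $y$ |
| $(4)$ | 3 | all variables in one block |
| $(3,1)$ | 3 | $(x_1,x_2,x_3,t,w)$; $x_4$ |
| $(2,1,1)$ | 3 | $(x_1,x_2)$; $x_3$; $x_4$; $t$; $w$ |
| $(1,1,1,1)$ and $(2,1)$ | 3 | six scalar blocks |
| $(1,1,1,1)$ and $(3)$ | 4 | $(x_i,t_i,w_i)$, $i=1,\dots,4$ |

In each row, the type of every monomial of the example is a listed type or is obtained from one by lowering entries. For Example 3 this is checked on the monomials $x_1x_2x_3x_4$, $tx_ix_j$, $tw^2$ and those of degree at most two. The example therefore supplies two $T$-problems, one violating (a) and the other violating (b). ∎

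Remark 5. In Example 3 with six scalar blocks, $F$ is multi-affine plus cubic, and its second derivatives along the coordinate axes are affine. Hence the quadratic summand in problem MQP cannot be replaced by a cubic one. For the same reason, the constant lower bound in (L) cannot be relaxed to $-c(1+|x|)$. Example 4 shows that the conclusions fail even if each added cubic term involves only one block.

**References**

[1] V. G. Andronov, E. G. Belousov and V. M. Shironin, *On solvability of the problem of polynomial programming* (in Russian), Izv. Akad. Nauk SSSR, Tekhn. Kibernet. 4 (1982), p. 194-197.

[2] E. G. Belousov and D. Klatte, *A Frank–Wolfe type theorem for convex polynomial programs*, Comput. Optim. Appl. 22 (2002), p. 37-48.

[3] D. P. Bertsekas and P. Tseng, *Set intersection theorems and existence of optimal solutions*, Math. Programming 110 (2007), p. 287-314.

[4] D. Bienstock, A. Del Pia and R. Hildebrand, *Complexity, exactness, and rationality in polynomial optimization*, Math. Programming 197 (2023); arXiv:2011.08347.

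[5] I. Czochralska, *Bilinear programming*, Zastos. Mat. 17, no. 3 (1982).

[6] A. Del Pia and B. Sommerfeld, *Frank–Wolfe theorems for mixed integer quadratic optimization*, arXiv:2611.15055 (2026).

[7] S. T. Dinh, H. V. Ha and T. S. Pham, *A Frank–Wolfe type theorem for nondegenerate polynomial programs*, Math. Programming 147 (2014), p. 519-538.

[8] B. C. Eaves, *On quadratic programming*, Management Sci. 17 (1971), p. 698-711.

[9] M. Frank and P. Wolfe, *An algorithm for quadratic programming*, Naval Res. Logist. Quart. 3 (1956), p. 95-110.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed., Springer, Berlin 1983.

[11] V. T. Hieu, *On the solution existence and stability of polynomial optimization problems*, arXiv:1808.06100.

[12] D. Klatte, *On a Frank–Wolfe type theorem in cubic optimization*, Optimization 68 (2019), p. 539-547.

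[13] J. H. Lee, X. Li and T. S. Pham, *An extension of the Frank–Wolfe theorem*, arXiv:2612.08692 (2026).

[14] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming 39 (1987), p. 117-129.

[15] A. F. Perold, *A generalization of the Frank–Wolfe theorem*, Math. Programming 18 (1980), p. 215-227.

[16] A. Schrijver, *Theory of linear and integer programming*, Wiley, Chichester 1986.

[17] F. Tardella, *The fundamental theorem of linear programming: extensions and applications*, Optimization 60 (2011), p. 283-301.

[18] S. A. Vavasis, *Quadratic programming is in NP*, Inform. Process. Lett. 36 (1990), p. 73-77.

**SUMMARY**

On a product of nonempty polyhedra, the sum of a multi-affine polynomial of any degree and an arbitrary quadratic either attains its maximum or tends to $+\infty$ on a half-line. This follows from a more general theorem under a one-sided bound on Laplacians along faces, which uses and extends the known theorem for cubics.

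For such sums on polyhedra in standard form, solvability is characterized by three conditions at the vertices, extending Czochralska's criterion for bilinear programming. For rational data, deciding solvability is coNP-complete. Among hereditary classes defined by the unordered block degrees of monomials, this class and the cubics are the only maximal ones in which a finite supremum is always attained.
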